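# A FOURTH-ROOT LIMIT ON THE LEARNING RATE OF ASYNCHRONOUS DIFFUSION NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This work determines how fast the asynchronous adapt-then-combine diffusion strategy can learn when its graph, combination weights, and constant step-sizes are chosen freely. The costs are smooth and strongly convex with condition number $\kappa\ge2$, and they share a minimizer. Agents update with probability $p$. Links fail with probability $\epsilon$, independently over time but with arbitrary spatial correlation, and the weight of a failed link reverts to its receiver. For any fixed number $N\ge3$ of agents, the best worst-case time constant of the noise-free mean-square error is of order
$$\frac1p\Big(\sqrt\kappa+\kappa\min\{1,\epsilon/p\}^{1/4}\Big).$$
The lower bound covers step-sizes of any magnitude, and an explicit network attains it. For independent links and fixed $p$, the order is $\sqrt\kappa+\kappa(\epsilon^2+\epsilon/N)^{1/4}$, uniformly in $N\ge3$. Thus any fixed positive failure probability forces this strategy to spend time linear in $\kappa$.

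***Index Terms***— Diffusion adaptation, asynchronous behavior, link failures, learning rate, lower bounds.

## 1. INTRODUCTION

Diffusion strategies solve estimation and optimization problems over networks by alternating local gradient steps with local averaging [1, 2]. Zhao and Sayed [3] introduced a model in which agents skip updates and links fail at random, and they extended it in [4, 5]. Related models for consensus strategies appear in [6, 7]. The stability conditions in [3, 4] keep every step-size below $2/L$, where $L$ bounds the Hessians. In that range, the worst-case learning time is at least of order $\kappa/p$. For small step-sizes, the learning rate agrees to first order with that of a synchronous network with the same mean parameters [5].

These conditions are only sufficient. Long steps are known to accelerate gradient descent [8–10], so one may ask how much a network gains by leaving the certified range. In this work, we answer the question up to a constant factor, for fixed $N$ or fixed $p$. For fixed $N\ge3$ and $\epsilon\le p$, the time $\kappa/p$ can be shortened by a factor of order $\min\{\sqrt\kappa,(p/\epsilon)^{1/4}\}$, and by no more. The fourth root arises from two squares. A speed-up by a factor $S$ requires some agent to use a mean step-size of order $S^2/L$. A failed link then makes that agent keep its own overshoot, which enters the mean-square error quadratically.

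Lower bounds of order $\sqrt\kappa$ are classical [11]; see [12, 13] for bounds on stationary and periodic recursions. Our contribution is the term that is linear in $\kappa$, together with a network that tolerates as many failures as this term allows. Without failures, that network is a variant of Nesterov's method [14] written as a coupling of a short and a long step [15]. Randomly timed and decentralized accelerated methods appear in [16, 17], but they give each agent additional state variables. We leave the recursion of [3] unchanged. The lower bound uses two classical tools: the growth of Chebyshev polynomials and an inequality of Friedland and Karlin [18].

*Notation*: Random quantities are in boldface, except for the abbreviations of Section 5. We write $\|\cdot\|$ for the Euclidean norm, $\rho(\cdot)$ for the spectral radius, and $\otimes$ for the Kronecker product. The constant $C$ and all constants hidden in $O(\cdot)$ are absolute.

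## 2. ASYNCHRONOUS DIFFUSION ADAPTATION

A network of $N$ agents seeks the minimizer $w^o\in\mathbb R^M$ of $\sum_k J_k(w)$. Starting from deterministic estimates, the strategy of [3] runs

$$\boldsymbol\psi_{k,i}=\boldsymbol w_{k,i-1}-\boldsymbol\mu_k(i)\left[\nabla J_k(\boldsymbol w_{k,i-1})+\boldsymbol v_{k,i}\right]\tag{1}$$

$$\boldsymbol w_{k,i}=\sum_{l=1}^N\boldsymbol a_{lk}(i)\,\boldsymbol\psi_{l,i}\tag{2}$$

Let $\boldsymbol w_i$ collect the $N$ estimates. We adopt the assumptions of [3], with curvature bounds and probabilities that are uniform across the network.

**Assumption 1** (Bounded Hessian). *The costs are twice continuously differentiable, are all minimized at $w^o$, and satisfy $mI_M\le\nabla^2J_k(w)\le LI_M$, where $m>0$ and $\kappa\triangleq L/m\ge2$.* ■

**Assumption 2** (Gradient noise). *For some $\alpha,\sigma_v^2\ge0$,*
$$\mathbb E(\boldsymbol v_{k,i}\mid\boldsymbol w_{i-1})=0,\qquad\mathbb E\|\boldsymbol v_{k,i}\|^2\le\alpha\,\mathbb E\|w^o-\boldsymbol w_{k,i-1}\|^2+\sigma_v^2.\tag{3}$$ ■

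**Assumption 3** (Asynchronous model).

1. *The step-size $\boldsymbol\mu_k(i)$ equals $\mu_k$ with probability $p\in(0,1]$ and is zero otherwise, independently over $k$ and $i$.*
2. *The nominal weights $a_{lk}\ge0$ satisfy $\sum_la_{lk}=1$. For $l\ne k$,*
$$\boldsymbol a_{lk}(i)=a_{lk}[1-\boldsymbol\xi_{lk}(i)],\qquad\boldsymbol a_{kk}(i)=1-\sum_{l\ne k}\boldsymbol a_{lk}(i),\tag{4}$$
*where the failure indicators $\boldsymbol\xi_{lk}(i)\in\{0,1\}$ have mean $\epsilon\in[0,1)$. The arrays of indicators are independent and identically distributed over time.*
3. *The step-sizes and the failure array at time $i$ are independent of each other, and jointly independent of the past and of the current gradient noise.* ■

As in [3], the model does not specify the joint law of the failures within one iteration. In the *correlated scenario*, every joint law is admitted. In the *independent scenario*, distinct directed links fail independently.

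A *design* is a choice of weights $\{a_{lk}\}$, and hence of a graph, together with positive step-sizes $\{\mu_k\}$. Define the mean-square deviation by $\mathrm{MSD}_i\triangleq\frac1N\sum_k\mathbb E\|w^o-\boldsymbol w_{k,i}\|^2$. The *learning time* of a design is the infimum of the numbers $T>0$ such that, without gradient noise,

$$\limsup_{i\to\infty}\,(\mathrm{MSD}_i)^{1/i}\le e^{-1/T}\tag{5}$$

for all costs satisfying Assumption 1, all initial estimates, and all failure laws admitted by the scenario. It is infinite if no such $T$ exists. We will use the quantities

$$\Psi(a)\triangleq\sqrt\kappa+\kappa\min\{1,a\}^{1/4},\qquad\delta_N\triangleq\epsilon^2+\frac{\epsilon(1-\epsilon)}N,\qquad s\triangleq\min\{1,Np\}.\tag{6}$$

## 3. MEAN-SQUARE STABILITY ANALYSIS

We first derive a necessary condition on the step-sizes. Fix a design and a finite $T$ satisfying (5).

Rule (4) prevents the self-weights from being too small. Each scenario admits a failure law for which, for all $k$,

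$$\mathbb E\,\boldsymbol a_{kk}^2(i)\ge\delta,\qquad\delta\triangleq\begin{cases}\epsilon,&\text{correlated scenario}\\ \delta_N,&\text{independent scenario.}\end{cases}\tag{7}$$

In the first case, let all links fail together, so that $\boldsymbol a_{kk}(i)=1$ with probability at least $\epsilon$. In the second case, introduce an additional independent indicator $\boldsymbol\xi_{kk}(i)$ with mean $\epsilon$. Then $\boldsymbol a_{kk}(i)\ge\sum_la_{lk}\boldsymbol\xi_{lk}(i)$, and this sum has second moment $\epsilon^2+\epsilon(1-\epsilon)\sum_la_{lk}^2\ge\delta_N$. We use these laws in Sections 3 and 4.

Give every agent the cost $\frac\lambda2\|w-w^o\|^2$ and remove the noise. At time $i$, each coordinate of the network error is multiplied by the $N\times N$ matrix

$$\boldsymbol B_i(\lambda)\triangleq\boldsymbol A_i^{\mathsf T}\left(I_N-\lambda\,\mathrm{diag}\{\boldsymbol\mu_k(i)\}\right),\qquad\boldsymbol A_i\triangleq[\boldsymbol a_{lk}(i)].\tag{8}$$

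For all real $\lambda$, define
$$\bar B(\lambda)\triangleq\mathbb E\boldsymbol B_i(\lambda),\qquad\mathcal F(\lambda)\triangleq\mathbb E[\boldsymbol B_i(\lambda)\otimes\boldsymbol B_i(\lambda)].$$
Both matrices are entrywise nonnegative when $\lambda\le0$. Our plan is to carry the information in (5) from $[m,L]$ to the negative axis, where no cancellation can occur.

Each entry of $\mathcal F(\lambda)^i$ is the expected product of two entries of $\boldsymbol B_i\cdots\boldsymbol B_1$. Hence (5) and the Cauchy–Schwarz inequality give

$$\rho(\mathcal F(\lambda))\le e^{-1/T},\qquad\rho(\bar B(\lambda))^2\le e^{-1/T},\qquad\lambda\in[m,L].\tag{9}$$

Introduce the random polynomial $\boldsymbol q_i(\lambda)\triangleq\mathrm{Tr}[\boldsymbol B_i(\lambda)\cdots\boldsymbol B_1(\lambda)]$. By independence over time,

$$\mathbb E\,\boldsymbol q_i(\lambda)=\mathrm{Tr}\,\bar B(\lambda)^i,\qquad\mathbb E\,\boldsymbol q_i(\lambda)^2=\mathrm{Tr}\,\mathcal F(\lambda)^i.\tag{10}$$

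Its degree is at most the number $\boldsymbol\nu_i$ of iterations, up to time $i$, in which some agent updates. This number is binomial, with $i$ trials and success probability $1-(1-p)^N\le s$.

Let $\omega$ be the arcsine probability measure on $[m,L]$. From (9) and (10),

$$\mathbb E\int\boldsymbol q_i^2\,d\omega\le N^2e^{-i/T}.\tag{11}$$

The orthonormal polynomials for $\omega$ are the constant $1$ and the Chebyshev polynomials of $[m,L]$ multiplied by $\sqrt2$. At the point $-t\le0$, the one of degree $j$ has magnitude at most $\sqrt2\,\Gamma_t^j$, where

$$\Gamma_t\triangleq\left(\sqrt{\beta_t}+\sqrt{1+\beta_t}\right)^2,\qquad\beta_t\triangleq\frac{m+t}{L-m}.\tag{12}$$

Expanding $\boldsymbol q_i$ in this basis and applying Cauchy–Schwarz, we get

$$\boldsymbol q_i(-t)^2\le2(i+1)\,\Gamma_t^{2\boldsymbol\nu_i}\int\boldsymbol q_i^2\,d\omega.\tag{13}$$

Since $\boldsymbol\nu_i\le i$, it follows that $\mathrm{Tr}\,\mathcal F(-t)^i\le2(i+1)N^2\Gamma_t^{2i}$. On the other hand, the nonnegative matrix $\mathcal F(-t)$ has the diagonal entry

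$$\mathbb E\,\boldsymbol a_{kk}^2(i)\cdot\mathbb E[1+t\boldsymbol\mu_k(i)]^2\ge\delta\,p\,t^2\mu_k^2.\tag{14}$$

The trace of $\mathcal F(-t)^i$ is at least the $i$th power of this entry. Letting $i\to\infty$ gives $\delta pt^2\mu_k^2\le\Gamma_t^2$. As $t\to\infty$, we have $\Gamma_t/t\to4/(L-m)$, which proves the following.

**Theorem 1** (Necessary condition). *Under Assumptions 1 and 3, with $\delta$ as in (7), every design with finite learning time satisfies*
$$\boxed{\sqrt{p\,\delta}\;\mu_k\le\frac4{L-m}\quad\text{for all }k.}\tag{15}$$ ■

No arrangement of the other agents, however many there are, can stabilize an agent that violates (15) for all admissible costs.

## 4. LIMIT ON THE LEARNING RATE

We now take square roots in (13), then expectations, and apply Cauchy–Schwarz with (11). We use the binomial estimate $\mathbb E\,\Gamma_t^{2\boldsymbol\nu_i}\le\exp[is(\Gamma_t^2-1)]$ and the identity $\rho(X)=\limsup_i|\mathrm{Tr}X^i|^{1/i}$. The result is
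$$2\ln\rho(\bar B(-t))+\frac1T\le s\,(\Gamma_t^2-1).$$
If $\beta_t\le2$, then $\Gamma_t<10$ and $\Gamma_t^2-1=4\Gamma_t\sqrt{\beta_t(1+\beta_t)}\le70\sqrt{\beta_t}$. Therefore,

$$2\ln\rho(\bar B(-t))+\frac1T\le70\,s\sqrt{\beta_t}\qquad\text{whenever }\beta_t\le2.\tag{16}$$

The matrix $\bar B(0)$ is stochastic, and $\beta_0=1/(\kappa-1)\le1$. Setting $t=0$ gives

$$T\ge\frac{\sqrt{\kappa-1}}{70\,s}.\tag{17}$$

To obtain the term that is linear in $\kappa$, let
$$\bar\mu_k\triangleq p\mu_k,\qquad\phi\triangleq\min\{1,\delta/p\}^{1/4},\qquad t\triangleq\phi^2(L-m)/4.$$
Condition (15) implies $t\bar\mu_k\le1$ for all $k$.

If $t\le2m$, then $\phi^2(\kappa-1)\le8$, and (17) already gives $T\ge\phi(\kappa-1)/(200s)$.

Suppose instead that $t>2m$. Then $m\bar\mu_k<1/2$ and $\beta_t\le3\phi^2/8$. Let $\boldsymbol k_0,\boldsymbol k_1,\dots$ be a stationary Markov chain with transition matrix $\bar B(0)$ and marginal distribution $\pi$. For $\lambda\le m$, Jensen's inequality gives
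$$\pi^{\mathsf T}\bar B(\lambda)^i\mathbb 1=\mathbb E\prod_{j=1}^i(1-\lambda\bar\mu_{\boldsymbol k_j})\ge\exp\Big[i\sum_k\pi_k\ln(1-\lambda\bar\mu_k)\Big].$$
This yields the Friedland–Karlin inequality [18]:

$$\ln\rho(\bar B(\lambda))\ge\sum_k\pi_k\ln(1-\lambda\bar\mu_k).\tag{18}$$

Put $\mu_{\rm eff}\triangleq(\ln2)\sum_k\pi_k\bar\mu_k$. By concavity, $\ln(1+a)\ge a\ln2$ on $[0,1]$ and $\ln(1-a)\ge-2a\ln2$ on $[0,\frac12]$. Applying (18) at $\lambda=-t$ and at $\lambda=m$, we obtain

$$\ln\rho(\bar B(-t))\ge t\,\mu_{\rm eff},\qquad\ln\rho(\bar B(m))\ge-2m\,\mu_{\rm eff}.\tag{19}$$

Combining (9), (19), and (16) gives
$$\frac1T\le4m\,\mu_{\rm eff}\le\frac{2m}t\cdot70\,s\sqrt{3/8}\;\phi\le\frac{350\,s}{\phi(\kappa-1)}.$$
In both cases, $350\,sT\ge\max\{\sqrt{\kappa-1},\phi(\kappa-1)\}$. Since $\kappa-1\ge\kappa/2$, we arrive at the lower bound.

**Theorem 2** (Lower bound). *Under Assumptions 1 and 3, with $\delta$ as in (7), the learning time of every design satisfies*
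$$\boxed{T\ge\frac{\sqrt\kappa+\kappa\min\{1,\delta/p\}^{1/4}}{1400\,\min\{1,Np\}}.}\tag{20}$$
*This remains true if (5) is required only for identical quadratic costs.* ■

The argument extends to nominal weights and step-sizes that vary with period $\ell$. Let $\boldsymbol B_i$ now be the product over the $i$th period. Then $1/T$ becomes $\ell/T$, and $\boldsymbol\nu_i$ has $\ell i$ trials. The diagonal entry in (14) is at least $\delta^\ell pt^2\mu^2$ for each step-size $\mu$ that agent $k$ uses, and it is at most $\Gamma_t^{2\ell}$. The choice $t=L-m$ has $\Gamma_t<10$, so (15) holds with $(\delta/100)^\ell$ in place of $\delta$.

The right side of (16) is multiplied by $\ell$, and the right side of (18) becomes a sum over the $\ell$ phases of the periodically stationary chain. The factor $\ell$ cancels, so (20) also holds with $(\delta/100)^\ell$ in place of $\delta$. For fixed $\epsilon>0$, a periodic schedule therefore needs a period of order at least $\ln\kappa$ to reach $T=O(\sqrt\kappa)$. We do not claim that this periodic bound is sharp.

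## 5. PERFORMANCE OF A MATCHING NETWORK

Let $N\ge3$ and $n\triangleq N-2$. In the following network, agent 1 takes long steps and the other agents average its output. Choose $\tau>0$ and put
$$\theta\triangleq p\tau,\qquad\eta\triangleq p\tau^2.$$
With $j$ ranging over $3,\dots,N$, the nonzero weights are

$$\begin{aligned}&a_{21}=2\theta,&&a_{j1}=(1-2\theta)/n,\\&a_{12}=\theta,&&a_{22}=1-\theta,\\&a_{1j}=\eta,&&a_{2j}=\theta,\qquad a_{jj}=1-\theta-\eta.\end{aligned}\tag{21}$$

Let $\gamma\in(0,\frac14]$ be an absolute constant, to be fixed after (37). No constant hidden in $O(\cdot)$ before that point depends on $\gamma$. Define
$$\Lambda\triangleq\gamma/\tau^2,\qquad\bar\mu\triangleq p\mu_1,\qquad r\triangleq\theta\bar\mu m.$$

**Assumption 4** (Design parameters). *We have $\tau\le\gamma$, $\bar\mu\le\min\{\Lambda/L,1/m\}$, and $\alpha r\le pm^2/2$. In addition, one of the following holds:*

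*(a) $\epsilon\le p\tau^4$, with any spatial correlation;*

*(b) the links fail independently and $\delta_n\le\eta^2$.* ■

Both cases imply $\epsilon\le\eta$. We will repeatedly use

$$\eta=\theta\tau,\qquad p\eta=\theta^2,\qquad\eta\sqrt{p\theta}=\theta^2\sqrt\tau,\qquad\Lambda\eta^2=\gamma\theta^2,\qquad\theta\sqrt\epsilon\le\eta.\tag{22}$$

We first set $\mu_2=\dots=\mu_N=0$ and make these step-sizes positive at the end.

**Error recursion.** Translate so that $w^o=0$ and $J_1(0)=0$. The function $F\triangleq\bar\mu J_1$ is convex, with a $\Lambda$-Lipschitz gradient. Consider one iteration. Write $y$, $z$, and $x_j$ for the estimates of agents $1$, $2$, and $j$ before it, and set
$$x\triangleq\frac1n\sum_jx_j,\qquad d_j\triangleq z-x_j,\qquad d\triangleq z-x,\qquad e\triangleq y-x-\theta d,$$
$$g\triangleq\nabla F(y),\qquad u\triangleq y-\boldsymbol\psi_{1,i},\qquad b_l\triangleq y-u-\boldsymbol w_{l,i-1}.$$
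A superscript $+$ denotes the value after the iteration, and $\Delta$ denotes the increment. Recursion (1)–(2) becomes

$$\begin{aligned}y^+&=x+2\theta d+f,\qquad f\triangleq\sum_{l\ne1}a_{l1}\xi_{l1}b_l,\\ \Delta z&=\theta(1-\xi_{12})\,b_2,\\ \Delta x_j&=\theta(1-\xi_{2j})\,d_j+\eta(1-\xi_{1j})\,b_j.\end{aligned}\tag{23}$$

For random vectors, let $\langle a,b\rangle\triangleq\mathbb E\,a^{\mathsf T}b$ and $\|a\|_*^2\triangleq\langle a,a\rangle$. When the index $j$ is present, the expectation includes a uniform average over $j$. In particular, $\|d\|_*\le\|d_j\|_*$. For a random vector, $a=O(\cdot)$ is a bound on $\|a\|_*$. Let $\mathbb E'$ denote expectation given $\boldsymbol w_{i-1}$. Assumptions 2 and 3 give

$$\mathbb E'u=g,\qquad\theta^2\|u\|_*^2=\eta\|g\|_*^2+\frac{r^2}{pm^2}\|\boldsymbol v_{1,i}\|_*^2.\tag{24}$$

We measure all error terms by the number $R\ge0$ defined through

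$$h\triangleq\Lambda\,\mathbb E\Big[p\|e\|^2+\min\{\|e\|^2,\theta\|e\|\|d\|\}\Big],\qquad\theta^2R^2\triangleq\theta^2\|u\|_*^2+\theta\|d_j\|_*^2+h.\tag{25}$$

From (24), (25), and $\tau\le\gamma$,

$$\begin{gathered}\|u\|_*\le R,\qquad\|g\|_*\le\sqrt p\,R,\qquad\|d_j\|_*\le\sqrt\theta\,R,\\ \Lambda\|e\|_*\le\sqrt{\gamma p}\,R,\qquad\|y-x\|_*\le2\tau\sqrt\theta\,R.\end{gathered}\tag{26}$$

Hence $y-z$ and $y-x_j$ are $O(\sqrt\theta R)$, while $b_2$ and $b_j$ are $O(R)$. The current failure indicators are independent of all these vectors. Substituting into (23) and using (22), we get

$$\begin{aligned}\Delta z&=-\theta(d+u)+O(\eta R),&\mathbb E'\Delta z&=-\theta(d+g)+O(\eta\sqrt\theta R),\\ \Delta x_j&=\theta d_j+O(\eta R),&\mathbb E'\Delta x_j&=\theta d_j-\eta g+O(\eta\sqrt\theta R).\end{aligned}\tag{27}$$

It remains to bound $f$. In case (a), Jensen's inequality gives $\|f\|^2\le\sum_la_{l1}\xi_{l1}\|b_l\|^2$, whose mean is $O(\epsilon R^2)$. In case (b), the term $l=2$ of $f$ is $O(\theta\sqrt\epsilon R)$, and independence gives $\|\frac1n\sum_j\xi_{j1}b_j\|_*^2\le\delta_n\|b_j\|_*^2$. Therefore,

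$$f=O(\sqrt p\,\tau^2R)\ \text{ in both cases},\qquad f=O(\eta R)\ \text{ in case (b)}.\tag{28}$$

**Energy function.** The triple $\mathbb E'(y^+,z^+,x^+)$ is obtained by applying $\epsilon I_3+(1-\epsilon)W$ to $(y-g,z,x)$, where
$$W\triangleq\begin{bmatrix}0&2\theta&1-2\theta\\ \theta&1-\theta&0\\ \eta&\theta&1-\theta-\eta\end{bmatrix}.$$
Direct multiplication shows that $W$ has the invariant distribution
$$(\pi_1,\pi_2,\pi_3)=\frac{(\theta+\eta,\ 1+2\eta,\ 1-2\theta)}{2-\theta+3\eta}.$$
The centroid $c\triangleq\pi_1y+\pi_2z+\pi_3x$ therefore satisfies

$$\mathbb E'\Delta c=-\pi_1g,\qquad0\le\pi_1-\tfrac\theta2=O(\eta),\qquad\pi_2,\pi_3=\tfrac12+O(\theta).\tag{29}$$

We bound, in turn, the increments of the four terms of

$$V\triangleq\mathbb EF(x)+\tfrac14\|d_j\|_*^2+\|c\|_*^2+2h.\tag{30}$$

*First term.* Let $\hat y\triangleq x+\theta d=y-e$. Smoothness and convexity at $y$ give
$$F(\hat y)\le F(y)-g^{\mathsf T}e+\tfrac\Lambda2\|e\|^2\le F(x)+\theta g^{\mathsf T}d+\tfrac\Lambda2\|e\|^2.$$
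Convexity at $\hat y$ gives $F(\hat y)-F(x)\le\theta\nabla F(\hat y)^{\mathsf T}d$, and $\|\nabla F(\hat y)-g\|\le\Lambda\|e\|$. Taking the better of the two bounds pointwise, we obtain

$$\mathbb EF(\hat y)-\mathbb EF(x)\le\theta\langle g,d\rangle+h.\tag{31}$$

Let $\zeta\triangleq x^+-\hat y$. By (27), $\zeta=O(\eta R)$ and $\mathbb E'\zeta=-\eta g+O(\eta\sqrt\theta R)=O(\eta\sqrt pR)$. Smoothness at $\hat y$ gives
$$\mathbb EF(x^+)-\mathbb EF(\hat y)\le\langle g,\mathbb E'\zeta\rangle+\Lambda\|e\|_*\|\mathbb E'\zeta\|_*+\tfrac\Lambda2\|\zeta\|_*^2.$$
Adding (31) and using (22) and (26), we find

$$\Delta\,\mathbb EF(x)\le\theta\langle g,d\rangle-\eta\|g\|_*^2+h+O(\sqrt\gamma\,\theta^2R^2).\tag{32}$$

*Second term.* By (27),
$$\Delta d_j=-\theta u+O(\theta\sqrt\tau R),\qquad\mathbb E'\Delta d_j=-\theta(d+d_j+g)+O(\eta\sqrt pR).$$
Expand the square and use $\langle d_j,d\rangle=\|d\|_*^2\ge0$. This gives

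$$\tfrac14\Delta\|d_j\|_*^2\le-\tfrac\theta2\|d_j\|_*^2-\tfrac\theta2\langle g,d\rangle+\tfrac{\theta^2}4\|u\|_*^2+O(\sqrt\gamma\,\theta^2R^2).\tag{33}$$

*Third term.* By (23), (26), and (28), $\Delta y=O(\tau R)$. Then (26), (27), and (29) give
$$\Delta c=-\tfrac\theta2u+O(\theta\sqrt\tau R),\qquad c-y=\pi_2d-(\pi_2+\pi_3)(y-x)=\tfrac12d+O(\tau\sqrt\theta R).$$
We have $\Delta\|c\|_*^2=-2\pi_1\langle g,c\rangle+\|\Delta c\|_*^2$ and $\langle g,y\rangle\ge0$. Hence

$$\Delta\|c\|_*^2\le-\theta\langle g,y\rangle-\tfrac\theta2\langle g,d\rangle+\tfrac{\theta^2}4\|u\|_*^2+O(\sqrt\gamma\,\theta^2R^2).\tag{34}$$

*Fourth term.* From (23),

$$e^+=f-\zeta-\theta\Delta d=f+O(\eta R).\tag{35}$$

Together with (28), this gives $\Lambda p\|e^+\|_*^2=O(\gamma\theta^2R^2)$. For the minimum in (25), consider which of $\|f\|$ and $\|e^+-f\|$ is larger. In either event,
$$\min\{\|e^+\|^2,\theta\|e^+\|\|d^+\|\}\le4\|e^+-f\|^2+4\min\{\|f\|^2,\theta\|f\|\|d^+\|\}.$$
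The first summand contributes $O(\Lambda\eta^2R^2)=O(\gamma\theta^2R^2)$ to $h^+$. In case (b), so does the second, by (28).

In case (a), we use the rarity of failures. By (23),
$$\|d^+\|\le Z\triangleq\|d\|+\|b_2\|+\frac1n\sum_j(\|d_j\|+\|b_j\|).$$
Here $Z=O(R)$, and $Z$ does not involve the current failure indicators. Thus
$$\mathbb E\big[\|f\|\|d^+\|\big]\le\epsilon\sum_la_{l1}\mathbb E\big[\|b_l\|Z\big]=O(\epsilon R^2).$$
Since $\Lambda\theta\epsilon\le\gamma\theta^2$ in case (a), both cases give

$$2\Delta h\le-2h+O(\gamma\theta^2R^2).\tag{36}$$

**Energy relation.** Add (32), (33), (34), and (36). The terms in $\langle g,d\rangle$ cancel. Using (24) and (25), we obtain

$$\Delta V\le-\theta\langle g,y\rangle-\left[\tfrac12-O(\sqrt\gamma)\right]\theta^2R^2+\frac{r^2}{pm^2}\|\boldsymbol v_{1,i}\|_*^2.\tag{37}$$

Fix $\gamma$ so small that the bracket is at least $1/4$. Strong convexity gives $\theta\langle g,y\rangle\ge r\|y\|_*^2$. By (3) and $\alpha r\le pm^2/2$, it follows that

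$$\Delta V\le-\tfrac\theta2\langle g,y\rangle-\tfrac14\theta^2R^2+\frac{r^2\sigma_v^2}{pm^2}.\tag{38}$$

We next compare the negative terms with $V$. Smoothness gives $\|g\|^2\le2\Lambda F(y)$, and hence $F(x)\le2F(y)+\Lambda\|x-y\|^2$. By (26),
$$V+\mathrm{MSD}_{i-1}=O\left(\mathbb EF(y)+\|y\|_*^2+\theta R^2\right).$$
Since $F(y)\le g^{\mathsf T}y$ and $r\le\theta$, multiplying the right side by $r$ gives $O(\theta\langle g,y\rangle+\theta^2R^2)$. Consequently, for an absolute constant $c_0\in(0,1]$,

$$V_i\le(1-c_0r)V_{i-1}-2c_0r\,\mathrm{MSD}_{i-1}+\frac{r^2\sigma_v^2}{pm^2},\tag{39}$$

where $V_i$ is (30) evaluated at $\boldsymbol w_i$.

Finally, give agents $2,\dots,N$ a step-size $\mu'\in(0,1/L]$. Let $K$ denote constants that may depend on $N,p,\tau,\mu_1,L,\alpha$, but not on $\mu'$, the costs, or the time. The function of $w$ whose expectation defines $V$ changes by at most $K(\|w\|+\|a\|)\|a\|$ when $w$ is shifted by $a$. Over one iteration, the unperturbed new state has second moment at most $K(\mathrm{MSD}_{i-1}+\sigma_v^2)$. The shift caused by $\mu'$ has second moment at most $K\mu'^2(\mathrm{MSD}_{i-1}+\sigma_v^2)$. So $V_i$ changes by at most $K\mu'(\mathrm{MSD}_{i-1}+\sigma_v^2)$, and for small enough $\mu'$,

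$$V_i\le(1-c_0r)V_{i-1}-c_0r\,\mathrm{MSD}_{i-1}+\frac{2r^2\sigma_v^2}{pm^2}.\tag{40}$$

When $\sigma_v=0$, relation (40) gives $V_i\le(1-c_0r)^iV_0$ and $\mathrm{MSD}_i\le V_i/(c_0r)$. In general, it shows that both sequences are bounded, and summing it over time bounds the average of $\mathrm{MSD}_i$.

**Theorem 3** (Matching network). *Under Assumptions 1–4, with $N\ge3$ and sufficiently small positive step-sizes at agents $2,\dots,N$, the network (21) has bounded MSD and satisfies*
$$\boxed{T\le\frac Cr,\qquad\limsup_{I\to\infty}\frac1I\sum_{i<I}\mathrm{MSD}_i\le\frac{C\,r\,\sigma_v^2}{p\,m^2}.}\tag{41}$$ ■

For small uniform step-sizes $\mu$, expressions (30) and (52) of [3] give bounds of the same form, with $r=p\mu m$. The network (21) preserves that trade-off between speed and accuracy, in the time-averaged sense, at higher learning rates.

## 6. OPTIMAL LEARNING TIME

To minimize $T$, which is defined without noise, we choose

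$$\bar\mu=\frac{\gamma^2}{L\tau^2},\qquad\tau=\max\left\{\frac\gamma{\sqrt\kappa},\,a^{1/4}\right\},\qquad a\triangleq\begin{cases}\epsilon/p,&\text{correlated scenario}\\ \delta_{N-2}/p^2,&\text{independent scenario.}\end{cases}\tag{42}$$

If $a^{1/4}\le\gamma$, then Assumption 4 holds and $r=p\gamma^2/(\kappa\tau)$. Theorem 3 gives $T=O(\Psi(a)/p)$.

If $a^{1/4}>\gamma$, take any connected network with $\mu_k=1/L$. An adaptation step then multiplies each agent's mean-square error by at most $1-p/\kappa$. By Jensen's inequality, the combination step does not increase the largest of these errors. Hence $T\le\kappa/p=O(\Psi(a)/p)$.

Using $\delta_{N-2}\le3\delta_N$ and Theorem 2, we reach the main result.

**Theorem 4** (Optimal learning time). *Let Assumptions 1 and 3 hold, with $N\ge3$. Let $T_{\rm cor}$ and $T_{\rm ind}$ be the infima of the learning time over all designs in the correlated and independent scenarios. Then*
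$$\boxed{\frac{\Psi(\epsilon/p)}{1400\min\{1,Np\}}\le T_{\rm cor}\le\frac{C\,\Psi(\epsilon/p)}p}\tag{43}$$
$$\boxed{\frac{\Psi(\delta_N/p)}{1400\min\{1,Np\}}\le T_{\rm ind}\le\frac{C\,\Psi(\delta_N/p^2)}p}\tag{44}$$ ■

Since $T_{\rm ind}\le T_{\rm cor}$ and $\delta_N\ge\epsilon/N$, the bounds match in each of the following regimes. The constants depend only on the parameter that is held fixed.

| Held fixed | Scenario | Order of the optimal learning time |
|---|---|---|
| $N\ge3$ | either | $p^{-1}\left(\sqrt\kappa+\kappa\min\{1,\epsilon/p\}^{1/4}\right)$ |
| $p$ | correlated | $\sqrt\kappa+\epsilon^{1/4}\kappa$ |
| $p$ | independent | $\sqrt\kappa+(\epsilon^2+\epsilon/N)^{1/4}\kappa$ |

For comparison, condition (28) of [3] implies $\mu_k<2/L$. For $\kappa\ge4$, relations (9) and (18) then force $T\ge\kappa/(6p)$. For fixed $N$, the order $\kappa/p$ is therefore optimal when $\epsilon$ is at least a constant multiple of $p$. For $\epsilon\le p$, it can be improved by a factor of exact order $\min\{\sqrt\kappa,(p/\epsilon)^{1/4}\}$.

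For fixed $p$, the accelerated order $\sqrt\kappa$ is attainable under correlated failures exactly when $\epsilon$ is at most of order $\kappa^{-2}$, whatever the network size. Under independent failures, enlarging the network relaxes this threshold to order $\min\{N\kappa^{-2},\kappa^{-1}\}$.

These limits concern recursion (1)–(2) with rule (4). They do not apply to agents that keep momentum variables or reassign lost weight differently. The network (21) relies essentially on the gradients of one agent, and (41) provides no $N$-fold reduction of the noise. When $N\to\infty$ and $p\to0$ together, the two sides of (43) differ by a factor of order $\min\{N,1/p\}$, and we have not determined the optimal order in that regime.
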